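# Bootstrapping Generalization Error Bounds without Smoothness: A Sharp Factor of $\sqrt2$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the block-bootstrap bound of Lunde and Shalizi on the risk of a forecasting model, for models fitted by penalized empirical risk minimization with a bounded loss. We assume no differentiability, convexity or uniqueness of the best model. The data are stationary and $\beta$-mixing at a cubic rate, and the complexity of the model class may grow like a small power of the sample size $n$. In this generality the bound can fail with probability tending to one, even after its bootstrap quantile is multiplied by any constant below $\sqrt2$. We show that $\sqrt2$ is the exact threshold. For any constant in $(\sqrt2,2]$, the inflated $1-\alpha$ quantile bounds the generalization error with asymptotic probability at least $1-8\alpha$. This holds up to an $o(n^{-1/2})$ term, which is unnecessary if the long-run variances of the losses are bounded away from zero. The same factor limits the downward bias of Efron's optimism estimate for such learners with independent data. The key step is a dimension-free Gaussian inequality that exploits the procedure's separate bootstrap test set.

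## 1. Introduction

Let $Z_1,\ldots,Z_n$ be observations from a stationary process. In forecasting, $Z_t=(Y_{t-d},\ldots,Y_t)$ holds a value to be predicted and the $d$ values used to predict it. A model $\theta\in\Theta$ incurs the loss $L(Z_t,\theta)$, and its risk and training error are
$$R(\theta)=\mathbb E L(Z_0,\theta),\qquad \hat R(\theta)=\frac1n\sum_{t=1}^nL(Z_t,\theta).$$
Having fitted $\hat\theta$, we want an upper confidence bound on its generalization error
$$\eta=R(\hat\theta)-\hat R(\hat\theta).$$
For bounded losses and summable mixing coefficients, $R(\hat\theta)$ is also the long-run expected loss on the continuation of the observed series (Lunde and Shalizi, 2017, Section 3.2).

Developing a proposal of McDonald (2012), Lunde and Shalizi (2017) bound $\eta$ by simulation. They draw a training set and a separate test set by the block bootstrap, refit the model, and record the difference $\eta^*$ between test and training error. Their bound is the $1-\alpha$ quantile $q_{1-\alpha}$ of $\eta^*$. It needs only the fitting routine, and no mixing coefficient or complexity measure has to be calculated.

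Their justification, however, requires a Hadamard differentiable estimator with fixed memory. In that setting overfitting is asymptotically negligible next to the sampling noise in $\hat R$. A risk bound matters most in the opposite situation, where the learner has searched through many models of similar risk and part of the winner's apparent advantage is luck. Lunde and Shalizi name model selection, growing memory and wider model classes as directions for further work.

This paper determines how wrong their bound can be in that situation. We consider penalized empirical risk minimizers with bounded loss, under cubic $\beta$-mixing and a growth restriction on the model class (conditions C1–C4 below). We prove three things.

1. For every $c\in(\sqrt2,2]$, we have $\eta\le c\,q_{1-\alpha}+o(n^{-1/2})$ with asymptotic probability at least $1-8\alpha$. The value $c=\sqrt2$ is allowed when $\sqrt n\,\eta$ is bounded in probability (Theorem 3.2).
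2. The inflated bound adapts to the problem. Up to sampling noise, it is no larger than any high-probability bound on the generalization error of the same learner trained on just under half the data (Theorem 3.3).
3. For every $c<\sqrt2$, including the original $c=1$, coverage can tend to zero at every nominal level. This already happens when choosing one lag to forecast coin flips (Theorem 3.4).

A heuristic explains the constant. A bootstrap sample carries the noise of the data plus an equal amount of resampling noise, so it overfits like a real sample of size $n/2$. Testing against the data reveals only the resampling half of that overfitting. The bootstrap therefore reports half the generalization error at half the sample size. This is correct when the error scales as $1/n$, as its mean does in regular parametric models. It is too small by a factor of $\sqrt2$ when the error scales as $n^{-1/2}$. In the Gaussian limit, convexity prevents empirical risk minimization from scaling more slowly than that.

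The heuristic concerns averages over data sets, whereas a confidence bound must compare $\eta$ with a quantile computed from the same data. The two can be adversely related: a very lucky model looks like a clear winner, and the bootstrap then sees little selection effect. The main step of the proof, Lemma 3.7, shows that such misleading data sets are rare for every model class.

### 1.1. Related work

The conditional mean of $\eta^*$ is the optimism estimate of Efron (1983), which is widely used to validate prediction models (Harrell, Lee and Mark, 1996). Its downward bias under heavy overfitting motivated the .632 estimator. Arlot (2009) justified resampling penalties of this type for histogram regression.

Without differentiability, the bootstrap generally fails to estimate sampling distributions (Dümbgen, 1993; Fang and Santos, 2019). The usual response is to change the procedure. Laber and Murphy (2011) bootstrap upper and lower bounds on the test error of linear classifiers. Andrews, Kitagawa and McCloskey (2024) and Zrnic and Fithian (2024) construct intervals for a selected winner by conditioning or by test inversion.

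Other methods estimate the supremum of an empirical process over the class or a localized part of it (White, 2000; Koltchinskii, 2006). The learning-theoretic bounds for time series typically involve the mixing coefficients (Yu, 1994; Mohri and Rostamizadeh, 2008). Wild refitting (Wainwright, 2025; Hu and Simchi-Levi, 2026) also uses only a fitting routine, but it perturbs responses in order to bound excess risk. We know of no earlier coverage guarantee for the ordinary refitting bootstrap over general empirical risk minimizers, even with independent data.

Three ingredients of our proof are borrowed. The Gaussian decomposition behind the heuristic underlies the little bootstrap of Breiman (1992) and the coupled bootstrap of Oliveira, Lei and Tibshirani (2024), where it yields identities for expectations. Making two dependent draws conditionally independent through a common ancestor is a device of Besag and Clifford (1989). The Gaussian approximation follows the smoothing and interpolation method of Chernozhukov, Chetverikov and Kato (2013), which Zhang and Cheng (2018) adapted to time series.

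## 2. Proposed Estimator

### 2.1. The Circular Block Bootstrap

Arrange $Z_1,\ldots,Z_n$ on a circle and fix a block length $\ell$. Draw $\lceil n/\ell\rceil$ independent uniform starting points, concatenate the $\ell$ consecutive observations beginning at each, and keep the first $n$ entries (Künsch, 1989; Politis and Romano, 1992). Each entry is uniform on the observed sample. The case $\ell=1$ is Efron's bootstrap. We write $P^*$ and $\mathbb E^*$ for probability and expectation given the data.

### 2.2. Computing the Generalization Error Bound

Let $\operatorname{pen}:\Theta\to[0,\infty)$ be any nonrandom penalty, possibly zero.

**Algorithm 1 (inflated bootstrap bound).**

1. Compute a minimizer $\hat\theta$ of $\hat R+\operatorname{pen}$.
2. Draw two independent bootstrap samples, with empirical risks $\hat R'$ and $\hat R''$.
3. Compute a minimizer $\theta^*$ of $\hat R'+\operatorname{pen}$, and record $\eta^*=\hat R''(\theta^*)-\hat R'(\theta^*)$.
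4. Repeat steps 2 and 3 to obtain $q_{1-\alpha}=\inf\{x:P^*(\eta^*\le x)\ge1-\alpha\}$.
5. Report $\hat R(\hat\theta)+c\,q_{1-\alpha}$.

With $c=1$ this is the algorithm of Lunde and Shalizi. Model selection is part of the minimization, so it is repeated in step 3. We ignore Monte Carlo error in step 4.

### 2.3. Choosing the Block Length

We take $\ell$ to be nonrandom. For a fixed process and a fixed finite or VC class, our conditions allow $\ell\asymp n^a$ for any $0<a<1/2$. The choice $\ell\asymp n^{1/4}$ works throughout the range of complexities that we allow for dependent data.

## 3. Main Results

### 3.1. Preliminaries

Throughout, $(Z_t)_{t\in\mathbb Z}$ is strictly stationary with values in a Polish space, and $0\le L\le1$. The process, the class and the penalty may all change with $n$. Fitted models and suprema are assumed measurable. We write $\Phi$ for the standard normal distribution function, and $\lesssim$ for inequality up to a constant not depending on $n$.

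**Definition 3.1.** The mixing coefficient $\beta(k)\in[0,1]$ is the total variation distance between the joint law of $((Z_t)_{t\le0},(Z_t)_{t\ge k})$ and the product of its two marginals. The long-run covariance of the losses is
$$\Sigma(\theta,\theta')=\sum_{k\in\mathbb Z}\operatorname{Cov}\big(L(Z_0,\theta),L(Z_k,\theta')\big),\qquad \sigma^2(\theta)=\Sigma(\theta,\theta).$$

Our conditions involve a dependence length $\tau\ge1$ and a complexity $H\ge1$. Both may grow with $n$.

- **C1.** $\beta(k)\le(\tau/k)^3$ for all $k\ge1$.
- **C2.** The class $\{L(\cdot,\theta):\theta\in\Theta\}$ either has a $1/n$-net in the supremum norm with at most $e^H$ elements, or is VC-subgraph with dimension at most $H/\log n$.
- **C3.** $(\tau H)^{12}=o(n)$, $\ \tau^2H=o(\ell)$, and $\tau H^3\ell=o(\sqrt n)$. If the $Z_t$ are independent, take $\tau=1$ and require only the last relation.
- **C4.** $\hat\theta$ and $\theta^*$ minimize their criteria to within a nonrandom tolerance $o(n^{-1/2})$. Ties may be broken arbitrarily.

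**Theorem 3.2 (validity).** *Assume C1–C4, and fix $\alpha\in(0,1)$ and $c\in(\sqrt2,2]$.*

*(a) For every $\delta>0$,*
$$\limsup_{n\to\infty}P\Big(R(\hat\theta)>\hat R(\hat\theta)+c\,q_{1-\alpha}+\frac{\delta}{\sqrt n}\Big)\le8\alpha .$$

*(b) If $\sigma(\theta)\ge\sigma_0>0$ for all $\theta$ and $n$, this also holds with $\delta=0$.*

*(c) If $\sqrt n\,\eta$ is bounded in probability, then (a) and (b) also hold with $c=\sqrt2$.*

*(d) For $c\in(\sqrt2,2]$, we have $\mathbb E\eta\le c\,\mathbb E\eta^*+o(n^{-1/2})$.*

The hypothesis of (c) holds for a fixed process and a fixed VC class, by the uniform central limit theorem of Arcones and Yu (1994). Since $\mathbb E^*\eta^*=\mathbb E^*[\hat R(\theta^*)-\hat R'(\theta^*)]$, part (d) is a statement about Efron's optimism estimate. For independent data and $\ell=1$ it applies whenever $H=o(n^{1/6})$.

**Theorem 3.3 (width).** *Assume C1–C4, and fix $\alpha\in(0,1)$ and $\gamma\in(0,1/2)$. Let $\eta_m$ be the generalization error of a model fitted to the first $m=\lfloor\gamma n\rfloor$ observations, with the same class, penalty and tolerance. If $\rho_n\ge0$ is nonrandom and $P(\eta_m>\rho_n)\to0$, then*
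$$q_{1-\alpha}\le\frac{\rho_n}2+O_P\Big(\frac{1+\bar\sigma}{\sqrt n}\Big),\qquad \bar\sigma=\sup_\theta\sigma(\theta).$$

**Theorem 3.4 (sharpness).** *Let the $Y_t$ be independent uniform signs. Take $\Theta=\{1,\ldots,M\}$, $L(Z_t,\theta)=(Y_t-Y_{t-\theta})^2/4$, no penalty, and exact minimization. Suppose $\ell\to\infty$ and $\ell=o(\sqrt n)$. For all $0<c<\sqrt2$, $\alpha\in(0,1)$ and $\delta\ge0$,*
$$\lim_{M\to\infty}\limsup_{n\to\infty}P\Big(R(\hat\theta)\le\hat R(\hat\theta)+c\,q_{1-\alpha}+\frac\delta{\sqrt n}\Big)=0 .$$

Theorem 3.4 does not contradict the theorem of Lunde and Shalizi, because selection among tied models is not differentiable. Theorems 3.3 and 3.4 are proved in Section 4.

### 3.2. Proof of Main Theorem

Minimizers are discontinuous functions of the data, so we first bound $\eta$ and $\eta^*$ by differences of optimal values. These can be approximated by their Gaussian counterparts. We then prove the required inequality in the Gaussian model and transfer it back.

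Put
$$\mathbb G=\sqrt n(R-\hat R),\qquad \mathbb G'=\sqrt n(\hat R-\hat R'),\qquad \mathbb G''=\sqrt n(\hat R-\hat R''),$$
and $\mu=-\sqrt n(R+\operatorname{pen})$. To within $o(1)$, $\hat\theta$ maximizes $\mu+\mathbb G$ and $\theta^*$ maximizes $\mu+\mathbb G+\mathbb G'$. Moreover,
$$\sqrt n\,\eta=\mathbb G(\hat\theta),\qquad \sqrt n\,\eta^*=(\mathbb G'-\mathbb G'')(\theta^*).$$

The next two lemmas are proved in Appendix A.

**Lemma 3.5.** *Under C1–C3 there are a nonrandom finite set $\Theta_0\subset\Theta$ with $\log|\Theta_0|\lesssim H$ and a nonrandom map $\pi$ from $\Theta$ onto $\Theta_0$ such that*
$$\mathbb E\sup_\theta|\mathbb X(\theta)-\mathbb X(\pi\theta)|\to0\qquad\text{for }\mathbb X=\mathbb G,\mathbb G',\mathbb G''.$$

From now on, $G,G',G''$ are independent $N(0,\Sigma)$ vectors indexed by $\Theta_0$. Call a sequence of functions of one or several such vectors *admissible* if, for $j=1,2,3$, the absolute values of all partial derivatives of order $j$ sum to at most $CH^{j-1}$ everywhere. Here $C$ does not depend on $n$.

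**Lemma 3.6.** *Under C1–C3, for each fixed $C$ and with suprema over admissible $F$,*
$$\sup_F|\mathbb EF(\mathbb G)-\mathbb EF(G)|\to0, \tag{1}$$
$$\mathbb E\sup_F|\mathbb E^*F(\mathbb G',\mathbb G'')-\mathbb EF(G',G'')|\to0. \tag{2}$$

**Step 1: optimal values.** Set $\mu_j=\sup\{\mu(\theta):\pi\theta=j\}$ and $h(x)=\max_{j\in\Theta_0}(\mu_j+x_j)$. For fixed $\varepsilon\ne0$, define
$$T(g)=4\big[h(\tfrac54g)-h(g)\big],\qquad 
W(g,g',g'')=\frac{h(g+g')-h\big(g+g'-\varepsilon(g'-g'')\big)}{\varepsilon}.$$
Evaluate $\mu+\frac54\mathbb G$ at $\hat\theta$, and $\mu+\mathbb G+\mathbb G'-\varepsilon(\mathbb G'-\mathbb G'')$ at $\theta^*$. For $\varepsilon>0$, C4 and Lemma 3.5 give
$$\sqrt n\,\eta\le T(\mathbb G)+e_n,\qquad \sqrt n\,\eta^*\ge W(\mathbb G,\mathbb G',\mathbb G'')-e_n, \tag{3}$$
where $e_n\ge0$ and $\mathbb Ee_n\to0$.

The function $h_\lambda(x)=\lambda^{-1}\log\sum_je^{\lambda(\mu_j+x_j)}$ is within $\lambda^{-1}\log|\Theta_0|$ of $h$. Its absolute partial derivatives of orders one, two and three sum to at most $1$, $2\lambda$ and $6\lambda^2$. Taking $\lambda$ to be a large multiple of $H$, we see that $T$ and $W$ have admissible uniform approximations to any fixed accuracy. Admissibility is preserved by fixing or averaging over arguments. It is also preserved by composition with a fixed scalar function whose first three derivatives are bounded.

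**Step 2: a Gaussian inequality.** Say that jointly Gaussian $N(0,\Sigma)$ vectors have correlation $r$ if their cross-covariance is $r\Sigma$.

**Lemma 3.7.** *Let $G,A,V$ be jointly Gaussian $N(0,\Sigma)$ vectors with*
$$\operatorname{corr}(G,A)=r\in(0,1),\qquad \operatorname{corr}(A,V)=0,\qquad \operatorname{corr}(G,V)=b,\qquad b^2\le r(1-r).$$
*Let $T$ be any measurable real function, and $\vartheta$ any measurable map from vectors to coordinates. Suppose $P(V_j\ge u)\ge w>0$ for all $j$, and put*
$$p(G)=P\big(T(A)\ge T(G),\ V_{\vartheta(A)}\ge u\ \big|\ G\big).$$
*Then $P(p(G)\le\alpha)\le2\alpha/w^2$ for every $\alpha>0$.*

*Proof.* Let $N_0,\ldots,N_3$ be independent $N(0,\Sigma)$ vectors, and set $b_0=b/\sqrt{r(1-r)}\in[-1,1]$. Comparing covariances, we may assume that
$$G=\sqrt r\,N_0+\sqrt{1-r}\,N_1,\qquad A=\sqrt r\,N_0+\sqrt{1-r}\,N_2,$$
$$V=b_0\big(\sqrt{1-r}\,N_0-\sqrt r\,N_2\big)+\sqrt{1-b_0^2}\,N_3 .$$
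Given $N_0$, the vector $G$ is independent of $(A,V)$ and has the same law as $A$.

Let $B=\{g:p(g)\le\alpha\}$ and $p_B=P(G\in B)$. Since $V$ is independent of $A$, the event
$$E=\{A\in B,\ V_{\vartheta(A)}\ge u\}$$
has probability at least $wp_B$. Define
$$Q(t)=P\big(G\in B,\ T(G)\le t\mid N_0\big),\qquad U=Q(T(A)).$$
By the definition of $B$ and conditional independence,
$$\alpha p_B\ge\mathbb E[\mathbf 1_B(G)p(G)]\ge P\big(G\in B,\ T(G)\le T(A),\ E\big)=\mathbb E[\mathbf 1_EU].$$

Given $N_0$, the function $Q$ is also the distribution function of the sub-probability measure $P(A\in B,\,T(A)\in\cdot\mid N_0)$. That measure gives mass at most $x$ to $\{t:Q(t)\le x\}$. Hence $P(A\in B,\,U\le x)\le x$ for $x\ge0$, and
$$\mathbb E[\mathbf 1_EU]=\int_0^\infty P(E,\,U>x)\,dx\ge\int_0^\infty(wp_B-x)_+\,dx=\frac{w^2p_B^2}2 .$$
Thus $\alpha p_B\ge w^2p_B^2/2$, which proves the lemma. $\square$

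To apply the lemma, put $s^2=1+(1-\varepsilon)^2+\varepsilon^2$ and $\kappa=(1-2\varepsilon)/s$. Note that $2-\kappa^2=3/s^2$. Define $A$ and $V$ by
$$sA=G+G'-\varepsilon(G'-G''),\qquad G'-G''=\kappa A+\sqrt{2-\kappa^2}\,V. \tag{4}$$
Then $A$ and $V$ are independent $N(0,\Sigma)$ vectors. Their correlations with $G$ are
$$r=\frac1s=\sqrt{\frac{2-\kappa^2}3},\qquad b=-\frac\kappa{\sqrt3}.$$

As $\varepsilon$ goes from $0$ to $1/2$, $\kappa$ goes from $1/\sqrt2$ to $0$. Choose $\varepsilon>0$ with $\kappa=1/c$. Since $c\le2$, we have $1/2\le r^2\le7/12$. Therefore $s>5/4$ and
$$b^2\le\tfrac16<0.18<r(1-r).$$

Let $\vartheta(a)$ be the first maximizer of $\mu_j+sa_j$. The convex function $t\mapsto h(ta)$ has subgradient $a_{\vartheta(a)}$ at $t=s$, while $T(a)$ is its secant slope over $[1,5/4]$. Thus $T(a)\le a_{\vartheta(a)}$. Also, evaluating at $\vartheta(A)$,
$$h(G+G')\ge h(sA)+\varepsilon(G'-G'')_{\vartheta(A)}. \tag{5}$$
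Combining these facts with (4) gives
$$cW(G,G',G'')\ge T(A)+\sqrt{2c^2-1}\;V_{\vartheta(A)}. \tag{6}$$

Fix $u\ge0$ and write $D(g,g',g'')=cW(g,g',g'')-T(g)-u$. By (6), $D\ge0$ on the event defining $p(G)$. Lemma 3.7 yields, for every $\alpha'>0$,
$$P\Big(P\big(D(G,G',G'')\ge0\mid G\big)\le\alpha'\Big)\le\frac{2\alpha'}{w^2}. \tag{7}$$
We may take $w=1/2$ when $u=0$. Under the hypothesis of (b), we may take $w=\Phi(-u/\sigma_0)$ for any $u\ge0$.

**Step 3: back to the data.** Fix $\delta>0$ and an admissible $D_\delta$ with $|D_\delta-D|\le\delta$. Choose a smooth $\chi$ with $\mathbf 1\{x\ge-\delta\}\le\chi(x)\le\mathbf 1\{x\ge-2\delta\}$. Then
$$\mathbf 1\{D\ge0\}\le\chi(D_\delta)\le\mathbf 1\{D\ge-3\delta\},$$
and $\Psi(g)=\mathbb E\chi(D_\delta(g,G',G''))$ is admissible. Because (2) is uniform in $F$, it applies with the first argument of $D_\delta$ fixed at $\mathbb G$. Together with (3), this gives
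$$\Psi(\mathbb G)\le P^*\big(c\sqrt n\,\eta^*\ge\sqrt n\,\eta+u-4\delta\big)+o_P(1).$$

On the event $K_n=\{\sqrt n\,\eta+u-4\delta>c\sqrt n\,q_{1-\alpha}\}$, the bootstrap probability on the right is at most $P^*(\eta^*>q_{1-\alpha})\le\alpha$. So for every $\zeta>0$,
$$P(K_n)\le P(\Psi(\mathbb G)\le\alpha+\zeta)+o(1)\le P(\Psi(G)\le\alpha+2\zeta)+o(1).$$
The second inequality is (1), applied to a smooth cutoff of $\Psi$. Since $\Psi(G)\ge P(D\ge0\mid G)$, we can use (7) and let $\zeta\downarrow0$. After renaming $4\delta$ as $\delta$, we obtain
$$\limsup_nP\big(\sqrt n\,\eta>c\sqrt n\,q_{1-\alpha}+\delta-u\big)\le\frac{2\alpha}{w^2}\qquad\text{for all }\delta>0. \tag{8}$$

Taking $u=0$ proves (a). Taking $\delta=u$ and letting $u\downarrow0$ proves (b).

For (c), fix $K>0$ and $\delta_0\ge0$. If $\sqrt n\,\eta\le K$ and $\sqrt n\,\eta>\sqrt{2n}\,q_{1-\alpha}+\delta_0$, then
$$\sqrt n\,\eta>c\sqrt n\,q_{1-\alpha}+\delta_0-(c/\sqrt2-1)K .$$
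If $\delta_0>0$, apply (a) with $c$ close to $\sqrt2$. If $\delta_0=0$, apply (8) with $u=2\delta=2(c/\sqrt2-1)K$ and let $c\downarrow\sqrt2$. In both cases, finish by letting $K\to\infty$.

For (d), take $u=0$. Since $A$ has the law of $G$ and $\mathbb EV_{\vartheta(A)}=0$, (6) gives $\mathbb ED(G,G',G'')\ge0$. Applying (2) and then (1) to $D_\delta$ gives $\mathbb ED(\mathbb G,\mathbb G',\mathbb G'')\ge-2\delta-o(1)$. Now use (3) and let $\delta\downarrow0$. $\blacksquare$

**Remark 1.** The separate bootstrap test set may look wasteful, since it adds noise to $\eta^*$ without changing its mean. It is what makes Lemma 3.7 applicable. At $\varepsilon=0$, testing on the original data would give $b^2=1/2$, which exceeds $r(1-r)$. The extra noise lowers $b^2$ to $1/6$.

### 3.3. Application of main theorem to forecasting with model selection

**Corollary 3.8.** *Let $Y$ be a fixed stationary process with $\sum_kk^2\beta_Y(k)<\infty$, let $Z_t=(Y_{t-d},\ldots,Y_t)$, and let the loss take values in $[0,1]$. Suppose that one of the following holds:*

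1. *$\Theta$ has at most $n^p$ elements;*
2. *$\Theta\subset[-1,1]^p$, and the loss is Lipschitz in $\theta$, uniformly in $z$, with a constant at most polynomial in $n$;*
3. *the loss class is VC-subgraph with dimension at most $p$.*

*If $d,p\ge1$, $dp\log n=o(n^{1/12})$ and $\ell\asymp n^{1/4}$, then Theorems 3.2 and 3.3 apply to every fitting rule satisfying C4.*

*Proof.* Since $\beta_Y$ is nonincreasing, $\beta_Y(k)\lesssim k^{-3}$. For $k\ge2d$ we have $\beta(k)\le\beta_Y(k-d)\lesssim k^{-3}$, so C1 holds with $\tau\lesssim d$. In each case C2 holds with $H\lesssim p\log n$. Hence $\tau H=o(n^{1/12})$, which implies all three relations in C3. $\square$

The mixing assumption is the one used by Lunde and Shalizi. With bounded data and parameters, the corollary covers best-subset selection of lags, and neural networks of fixed depth trained to the tolerance in C4. It also covers linear sign forecasts fitted by minimizing the 0–1 loss. Any number of models may have equal or nearly equal risk, and all may be mis-specified.

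## 4. Tightness of the Bound

Both proofs in this section use the following consequence of Markov's inequality. For nonrandom $x$,
$$P(q_{1-\alpha}>x)\le P\big(P^*(\eta^*>x)>\alpha\big)\le P(\eta^*>x)/\alpha. \tag{9}$$

### 4.1. Width

*Proof of Theorem 3.3.* At $\varepsilon=0$ we have $s=\sqrt2$ and $\kappa=1/\sqrt2$. Since $\gamma<1/2$, we can fix a small $\varepsilon<0$ with $s<\gamma^{-1/2}$ and $\kappa\sqrt\gamma\le1/2$. Choose $s_1\in(s,\gamma^{-1/2})$, put $s_2=\sqrt{n/m}$, and define
$$T_1(g)=\frac{h(s_2g)-h(s_1g)}{s_2-s_1}.$$

Let $\mathbb G_m=\sqrt m(R-\hat R_m)$, where $\hat R_m$ uses the first $m$ observations. The model fitted to them maximizes $\mu+s_2\mathbb G_m$ to within $o(1)$. Lemma 3.5 and (1) also hold for $\mathbb G_m$, with the same $\Theta_0$ and the same proofs. The argument for (3), now with $\varepsilon<0$, gives
$$T_1(\mathbb G_m)\le\sqrt m\,\eta_m+o_P(1),\qquad \sqrt n\,\eta^*\le W(\mathbb G,\mathbb G',\mathbb G'')+o_P(1).$$
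By smoothing and (1), the first inequality implies $P(T_1(A)>\sqrt m\,\rho_n+1)\to0$.

Because $s<s_1$, convexity gives $A_{\vartheta(A)}\le T_1(A)$. Dividing (5) by $\varepsilon<0$ and using (4),
$$W(G,G',G'')\le\kappa T_1(A)+\sqrt{2-\kappa^2}\,V_{\vartheta(A)}.$$
Given $A$, the variable $V_{\vartheta(A)}$ is centered normal with variance at most $\bar\sigma^2$. Also $\kappa\sqrt m\le\sqrt n/2$ and $\kappa<2$. Smoothing and Lemma 3.6 therefore give, for every $y>0$,
$$\limsup_nP\big(\sqrt n\,\eta^*>\sqrt n\,\rho_n/2+3+\sqrt2\,\bar\sigma y\big)\le\Phi(-y).$$
The theorem follows from (9). $\blacksquare$

### 4.2. Choosing a lag for coin flips

*Proof of Theorem 3.4.* For fixed $M$, C1–C4 hold with constant $\tau$ and $H$. The centered losses $-Y_tY_{t-\theta}/2$ are uncorrelated across distinct pairs $(t,\theta)$, so $\Sigma=I/4$. All models have risk $1/2$.

By Lemma 3.6, with $\Theta_0=\Theta$, the triple $(\mathbb G,\mathbb G',\mathbb G'')$ converges in law to $(G,G',G'')$. The limiting maximizers are almost surely unique. The continuous mapping theorem and (4) with $\varepsilon=0$ give
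$$\sqrt n\,\eta\rightsquigarrow\max_jG_j,\qquad \sqrt n\,\eta^*\rightsquigarrow\frac1{\sqrt2}\max_jA_j+\sqrt{\frac38}\,N,$$
where $N$ is standard normal.

Put $a_M=\sqrt{(\log M)/2}$. After division by $a_M$, these limits converge in probability to $1$ and $1/\sqrt2$ as $M\to\infty$. Choose $x$ with $1/\sqrt2<x<1/c$. In the iterated limit, (9) shows that $\sqrt n\,q_{1-\alpha}\le xa_M$ with probability tending to one. Since $cx<1$, we also have $\sqrt n\,\eta>cxa_M+\delta$ with probability tending to one. $\blacksquare$

**Remark 2.** Without some restriction on complexity, no constant works. In the example above, attach an independent uniform label in $[0,1]$ to each observation. For each set of $n$ labels, add a model whose loss is $1/2-1.2\,a_M/\sqrt n$ on those labels and $1$ elsewhere.

In the iterated limit, the best lag improves on $1/2$ by $(1+o_P(1))a_M/\sqrt n$ on the data, and by $(\sqrt2+o_P(1))a_M/\sqrt n$ on a bootstrap sample. So the data select a memorizing model, with $\eta\ge1/2$, while the bootstrap selects a lag. By (9), $q_{1-\alpha}\le a_M/\sqrt n$ with probability tending to one.

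## 5. Discussion

Under C1–C4, the refitting bootstrap remains useful in problems where it is inconsistent. Its error in the dangerous direction is limited by a constant that depends on neither the process nor the model class. A user does not have to test for ties or decide whether the problem is regular.

The guarantee has a cost in easy problems. With a single model, $\sqrt n\,\eta^*$ is asymptotically $N(0,2\sigma^2)$. A guaranteed 95% bound, using $c=\sqrt2$ and $\alpha=0.05/8$, then has margin about $5.0\,\sigma/\sqrt n$. The original algorithm at nominal level 95% has margin about $2.3\,\sigma/\sqrt n$. We have not found the best replacement for the factor 8 in the level. Appendix B shows that, in the Gaussian model at $c=\sqrt2$, it lies between 2 and 8.

The exponents in C3 come from a simple Gaussian approximation and are probably not optimal. The proof also relies on near-global minimization, so it does not cover training methods that stop at poor local minima. Data-dependent penalties and block lengths are likewise outside its scope.

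## Appendix A. Approximation Lemmas

We use the coupling lemma of Berbee (1979) in its sequential form; see Rio (2017, Chapter 5). Suppose each term of a sequence of Polish-valued variables has $\beta$-coefficient at most $\beta_0$ with the preceding terms. Then, on an enlarged space, there is an independent sequence with the same marginals, each term of which differs from the original with probability at most $\beta_0$.

Below, $\|\cdot\|$ is the largest absolute entry of a vector or matrix.

### A.1. Proof of Lemma 3.5

Given a supremum-norm net, let $\pi$ map each model to a nearest element of the net. All three suprema are then at most $2/\sqrt n$.

In the VC case, the $1/n$-covering numbers in $L^1(Q)$ are at most $e^{CH}$, uniformly in $Q$ (van der Vaart and Wellner, 1996, Theorem 2.6.7). Take such a net for the law of $Z_0$, and put $g_\theta=|L(\cdot,\theta)-L(\cdot,\pi\theta)|$. Then $\mathbb Eg_\theta(Z_0)\le1/n$. The class $\{g_\theta\}$ satisfies the same covering bound with a larger $C$.

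For $j\le n$ independent observations with empirical measure $P_j$, let $x=\mathbb E\sup_\theta P_jg_\theta$. Symmetrize, pass to a $1/n$-net in $L^1(P_j)$, and apply the sub-Gaussian maximal inequality. Since $g_\theta^2\le g_\theta$, this gives $x\lesssim1/n+\sqrt{Hx/j}$, and hence $x\lesssim H/j$.

Split the actual sample into progressions with step $k=\lceil(\tau^3n)^{1/4}\rceil$, and couple each to an independent sequence. Its empirical measure $P_n$ satisfies
$$\mathbb E\sup_\theta P_ng_\theta\lesssim\frac{Hk}n+\beta(k)\lesssim H(\tau/n)^{3/4}=o\Big(\frac1{\sqrt n\log n}\Big).$$
This proves the claim for $\mathbb G$.

The multiplicities of the observations in a bootstrap sample are independent of the data. Each is dominated by a binomial variable with mean at most 2, so their maximum has expectation $O(\log n)$. The bootstrap average of $g_\theta$ is at most this maximum times $P_ng_\theta$. The claims for $\mathbb G'$ and $\mathbb G''$ follow. $\square$

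### A.2. Proof of (1)

Let $\xi_t=(R(\theta)-L(Z_t,\theta))_{\theta\in\Theta_0}$ and $\Gamma_j=\mathbb E\,\xi_0\otimes\xi_j$. Then $\|\xi_t\|\le1$, and $\|\Gamma_j\|\le\beta(|j|)$ for $j\ne0$. By C1,
$$\sum_j|j|\,\|\Gamma_j\|\lesssim\tau^2,\qquad \sum_{|j|\ge k}\|\Gamma_j\|\lesssim\tau^3/k^2. \tag{10}$$

Take $G$ independent of the data, and put $X=\sqrt v\,\mathbb G+\sqrt{1-v}\,G$ for $0<v<1$. Gaussian integration by parts gives
$$2\frac{d}{dv}\mathbb EF(X)=\frac1{\sqrt{vn}}\sum_{t=1}^n\mathbb E\langle\xi_t,\nabla F(X)\rangle-\langle\Sigma,\mathbb E\nabla^2F(X)\rangle. \tag{11}$$
Let $U_t$ and $U_t'$ be the sums of $\xi_i/\sqrt n$ over $1\le i\le n$ with $|i-t|<k$ and $|i-t|<2k$, respectively. By Taylor's theorem,
$$\langle\xi_t,\nabla F(X)\rangle=\langle\xi_t,\nabla F(X-\sqrt vU_t)\rangle+\sqrt v\,\langle\xi_t\otimes U_t,\nabla^2F(X-\sqrt vU_t')\rangle+O(vH^2k^2/n).$$

A stretch of the process, together with all observations at distance at least $k$ from it, has joint law within $3\beta(k)$ of the product law. So the first term on the right has expectation $O(\beta(k))$. The expectation of the inner product in the second term factorizes, with error $O(Hk\beta(k)/\sqrt n)$. After factorization, replacing $X-\sqrt vU_t'$ by $X$ costs $O(H^2k^2/n)$. Finally,
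$$\frac1{\sqrt n}\sum_t\mathbb E\,\xi_t\otimes U_t=\sum_{|j|<k}(1-|j|/n)\Gamma_j .$$

Substituting into (11), using (10), and integrating over $v$, we obtain
$$|\mathbb EF(\mathbb G)-\mathbb EF(G)|\lesssim\frac{\sqrt n\,\tau^3}{k^3}+\frac{H\tau^3}{k^2}+\frac{H\tau^2}n+\frac{H^2k^2}{\sqrt n}.$$
With $k=\lceil(\tau^3n/H^2)^{1/5}\rceil$, the right side is $O((\tau H)^{6/5}n^{-1/10})=o(1)$. For independent data, take $k=1$; only the last term is then present. $\square$

### A.3. Proof of (2)

We first show that a sum $S$ of $j$ consecutive $\xi_t$ satisfies
$$\mathbb E\|S\|^3\lesssim\tau Hj^2. \tag{12}$$
This is trivial if $j\le\tau H$. Otherwise, split the sum into progressions with step $k=\lceil(\tau^2j/H)^{1/3}\rceil\le j$, and couple each to an independent sequence. The inequalities of Hoeffding and Minkowski give
$$(\mathbb E\|S\|^3)^{1/3}\lesssim\sqrt{kjH}+j\beta(k)^{1/3}\lesssim(\tau Hj^2)^{1/3}.$$

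Let $S_t^\circ$ be the sum of the $\xi_i$ over the circular block starting at $t$. Put $\bar S=(\ell/n)\sum_{i=1}^n\xi_i$ and $\hat S_t=S_t^\circ-\bar S$. By (12), $\mathbb E\|\hat S_t\|^3\lesssim\tau H\ell^2$.

Dropping an incomplete final block changes $\mathbb G'$ and $\mathbb G''$ by at most $\ell/\sqrt n=o(1)$. Given the data, each is then a sum of $\lfloor n/\ell\rfloor$ independent centered vectors, drawn uniformly from the $\hat S_t/\sqrt n$. Its covariance is
$$\hat\Sigma=\frac{\lfloor n/\ell\rfloor}{n^2}\sum_t\hat S_t\otimes\hat S_t .$$
Apply the interpolation (11) conditionally, removing one independent summand at a time. Uniformly over admissible $F$, the error is at most a constant times
$$H\|\hat\Sigma-\Sigma\|+\frac{H^2}{\ell\sqrt n}\cdot\frac1n\sum_t\|\hat S_t\|^3 . \tag{13}$$
The second term has expectation $O(\tau H^3\ell/\sqrt n)=o(1)$.

For the first term, let $S_t=\xi_t+\cdots+\xi_{t+\ell-1}$, without wrapping, and let $M_t=S_t\otimes S_t/\ell$. Wrapping and rounding contribute $O(\ell^2/n)$, and centering contributes at most $\|\bar S\|^2/\ell$. Hence, by (12),
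$$\mathbb E\Big\|\hat\Sigma-\frac1n\sum_tM_t\Big\|\lesssim\frac{\ell^2}n+\ell\Big(\frac{\tau H}n\Big)^{2/3}.$$
By (10), $\|\mathbb EM_t-\Sigma\|\lesssim\tau^2/\ell$.

Split the $M_t$ into progressions with step $2\ell$, and couple each to an independent sequence. Since $\|M_t\|\le\ell$, the expected change in their average is $O(\ell\beta(\ell))=O(\tau^2/\ell)$. Also $\mathbb E\|M_t\|^2\le\mathbb E\|S_t\|^3/\ell\lesssim\tau H\ell$. By symmetrization and the sub-Gaussian maximal inequality, the centered average along each independent progression has expected norm at most a constant times
$$\sqrt{\frac{H\ell}n\,\mathbb E\|M_t\|^2}\lesssim H\ell\sqrt{\frac\tau n}.$$
Altogether,
$$H\,\mathbb E\|\hat\Sigma-\Sigma\|\lesssim\frac{\tau^2H}\ell+\frac{\tau H^2\ell}{\sqrt n}\to0 .$$
For independent data there is no bias or coupling error, so the first term is absent. Thus (13) tends to zero in mean. $\square$

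## Appendix B. Implications for the Winner's Curse

In the Gaussian model the inequality needs no asymptotics and no restriction on dimension. Let $X=\mu+G$, where $G\sim N(0,\Sigma)$ and $\Sigma$ is known, and let $G',G''$ be independent copies of $G$. Let $\hat\jmath$ and $j^*$ be the first maximizers of $X$ and $X+G'$. Write $q(X)$ for the conditional $1-\alpha$ quantile of $(G'-G'')_{j^*}$, and define the worst-case error probability
$$\operatorname{err}(c,\alpha)=\sup P\big(\mu_{\hat\jmath}<X_{\hat\jmath}-c\,q(X)\big).$$
The supremum is over all finite dimensions, means and covariances.

**Proposition B.1.** *Let $\alpha\in(0,1)$. For $0<c<\sqrt2$, we have $\operatorname{err}(c,\alpha)=1$. At the threshold,*
$$1-e^{-2\alpha}\le\operatorname{err}(\sqrt2,\alpha)\le8\alpha .$$

*Proof.* The first claim follows from the Gaussian calculation in Section 4.2.

With $\varepsilon=0$ in (4), we have $j^*=\vartheta(A)$ and
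$$\sqrt2\,(G'-G'')_{j^*}=A_{j^*}+\sqrt3\,V_{j^*}\ge T(A)+\sqrt3\,V_{j^*}.$$
Also $G_{\hat\jmath}\le T(G)$. So $G_{\hat\jmath}>\sqrt2\,q(X)$ implies $p(G)\le\alpha$, where $p$ is as in Lemma 3.7 with $u=0$. The lemma gives the upper bound.

For the lower bound, fix $0<\lambda<2\alpha$. Take $\mu=0$ and two groups of independent coordinates. The first group has $M$ coordinates of variance one. Define $x$ by $M\Phi(-x)=\lambda$, put $\zeta=x^{-2}$, and let $M\to\infty$. The second group has $M'$ coordinates of variance $x^2/(2\log M')$. Choose $M'$ so large that, with probability tending to one, the maximum of $A$ over this group is within $\zeta$ of $x$ and $\sqrt3\,|V_j|\le\zeta$ at its maximizer.

On that event, $A_{j^*}+\sqrt3V_{j^*}>x+2\zeta$ requires some $j$ in the first group to satisfy
$$A_j\ge x-\zeta\quad\text{and}\quad A_j+\sqrt3V_j>x .$$
Let $p_j$ be the conditional probability of these two inequalities given $G_j$. The $p_j$ are independent. We have $\sum_j\mathbb Ep_j\to\lambda/2$, because $V_j$ is independent of $A_j$ and the overshoot of $A_j$ tends to zero.

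Moreover, $p_j\le\Phi(G_j-\sqrt2(x-\zeta))$, which is uniformly $o(1)$ when $G_j\le x+1$. With probability tending to one, this holds for every $j$ in the first group. Chebyshev's inequality, applied to $\sum_jp_j\mathbf 1\{G_j\le x+1\}$, gives $\sum_jp_j\le\lambda/2+o_P(1)$.

Since $\lambda/2<\alpha$, it follows that $\sqrt2\,q(X)\le x+2\zeta$ with probability tending to one. But the maximum of $G$ over the first group exceeds $x+2\zeta$ with probability tending to $1-e^{-\lambda}$. Letting $\lambda\uparrow2\alpha$ completes the proof. $\square$
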